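# The detectability threshold of the EM algorithm in higher-order networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a network has several types of edges, the weight of each type usually has to be learned together with the communities. The standard method is the expectation–maximization (EM) algorithm with belief propagation (BP). Kawamoto predicted its detectability threshold by a linear stability argument, conditional on an unproved description of the transient dynamics. We determine the threshold rigorously for the full nonlinear iteration on the sparse two-module labeled stochastic blockmodel, with uniformly random initial messages and one parallel BP sweep per parameter update. The parameter estimate overshoots the stability boundary on which it was predicted to halt. For average degree $c>2$ and initial estimates of equal modulus and correct sign, the threshold is $\sum_\alpha|\Delta c_\alpha|=2\sqrt{c/\beta_\infty}$ rather than $2\sqrt c$, where $\beta_\infty<1$ is the limit of an explicit recursion. Below it, the algorithm converges to the factorized state. Above it, a macroscopic overlap appears within $O(\log N)$ iterations. It follows that discarding informative edges can turn failure into success.

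---

Imagine that we survey a group of people and record who is a friend of whom, who is a rival of whom, and who asks whom for advice. Each relation may say something about a division of the group into two factions, but we do not know beforehand how much it says. An inference algorithm must therefore find the factions and weigh the relations at the same time.

Kawamoto [1,2] argued that this has a price. The EM algorithm can fail where detection is possible, and it can fail on a network although it succeeds once one type of edge is removed. His argument assumes that the learning dynamics stay for a long time in a transient regime that ignores the planted structure, and he left the robustness of this regime open. Here we follow the algorithm through the transient regime and beyond it, without that assumption.

We work with the labeled stochastic blockmodel on $N$ vertices with $p$ edge types. The modules $\sigma_i\in\{\pm1\}$ are independent and uniform. Given $\sigma$, each pair of vertices independently receives an edge of type $\alpha\in\{1,\dots,p\}$ with probability

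$$
\frac{c_\alpha(1+\theta_\alpha\sigma_i\sigma_j)}{N},\qquad \theta_\alpha=\frac{\Delta c_\alpha}{2c_\alpha}\in[-1,1],\tag{1}
$$

and otherwise no edge. Here $c_\alpha>0$ is the average degree of type $\alpha$, $c=\sum_\alpha c_\alpha$, and $\Delta c_\alpha=c^\alpha_{\rm in}-c^\alpha_{\rm out}$. The set of $\alpha$-edges is $E_\alpha$. All parameters are fixed, and "with high probability" (whp) refers to $N\to\infty$.

The algorithm [3,1] is given the $c_\alpha$ and maintains an estimate $\hat w$ of $\theta$. Let $\mathcal I$ be the set of all vertices and directed edges, and put $i(e)=i$ for $e=i$ or $e=(i\to j)$. Each $e\in\mathcal I$ carries a field $h_e$ and a magnetization $m_e=\tanh h_e$; the corresponding BP marginal or message is $(1\pm m_e)/2$. Write $f\prec e$ if $f$ is an edge directed into $i(e)$ other than the reverse of $e$, and write $w_f=w_\alpha$ if $f$ has type $\alpha$. Define

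$$
F_w(x)=\operatorname{artanh}(w\tanh x),\qquad g(w,y)=\frac{w+y}{1+wy},\qquad \gamma(w)=\sum_\alpha c_\alpha w_\alpha .
$$

One iteration consists of an E-step and an M-step:

$$
h_e^{t+1}=\sum_{f\prec e}F_{\hat w^t_f}(h_f^t)-\frac{\gamma(\hat w^t)}{N}\sum_i m_i^t,\tag{2}
$$

$$
\hat w_\alpha^{t+1}=\frac1{|E_\alpha|}\sum_{(i,j)\in E_\alpha}g\big(\hat w_\alpha^t,\,m^{t+1}_{i\to j}m^{t+1}_{j\to i}\big).\tag{3}
$$

These are the updates of Ref. [1], with $\hat w_\alpha=2\hat x_\alpha-1$, run with one parallel sweep per M-step. The initial $m_e^0$ are independent and uniform on $(-1,1)$. The initial estimate is a fixed vector $w^0$ with $a=|w^0|\in(0,1)$, where $|w|=\max_\alpha|w_\alpha|$. We monitor

$$
O_t=\frac1N\sum_i\sigma_im_i^t,\qquad \hat q_t=\frac1N\sum_i(m_i^t)^2 .
$$

Drawing each module independently from its marginal gives a partition whose overlap with $\sigma$ is $O_t+o(1)$. The factorized state $h=0$ is a fixed point for every $\hat w$.

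Earlier thresholds are expressed through

$$
\lambda_{\rm b}(w)=\Big(\sum_\alpha c_\alpha w_\alpha^2\Big)^{1/2},\qquad \lambda_{\rm iso}(w)=\sum_\alpha c_\alpha\theta_\alpha w_\alpha .\tag{4}
$$

When $\theta$ is known, the threshold is $\lambda_{\rm b}(\theta)=1$. This was conjectured in Ref. [4] and proved in Refs. [5,6]; see Ref. [7] for a multilayer extension. For the EM algorithm, Ref. [1] predicts that a large initial estimate shrinks until $\lambda_{\rm b}(\hat w)=1$, and that detection succeeds if $|\lambda_{\rm iso}(\hat w)|>1$ at that point. For initial estimates of equal modulus and correct sign, this gives

$$
\sum_\alpha|\Delta c_\alpha|=2\sqrt c .\tag{5}
$$

Rigorous results on related iterations cover linearized BP [8], BP from an informative start [9,10], and BP from a small perturbation on regular planted colorings [11]. They also cover approximate message passing from a random start on a dense Gaussian matrix [12], and spectrally initialized variational EM at diverging degree [13]. None of them treats Eqs. (2) and (3), in which the initial noise is macroscopic and drives the parameter estimate.

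We begin with the transient regime, which is described by density evolution [14]. Given the law of a real random variable $\xi^t$ and a vector $w^t$, let

$$
\xi^{t+1}=\sum_\alpha\sum_{j=1}^{{\rm Poi}(c_\alpha)}\tau_{\alpha,j}F_{w_\alpha^t}(\xi^t_{\alpha,j}),\qquad
w_\alpha^{t+1}=\mathbb E\,g\big(w_\alpha^t,\tau_\alpha\tanh\xi^{t+1}\tanh\tilde\xi^{t+1}\big).\tag{6}
$$

The $\xi^t_{\alpha,j}$ are copies of $\xi^t$, and $\tilde\xi^{t+1}$ is a copy of $\xi^{t+1}$. The signs $\tau_{\alpha,j},\tau_\alpha$ have mean $\theta_\alpha$. The variables on each right-hand side are independent. Unless stated otherwise, $\tanh\xi^0$ is uniform on $(-1,1)$. Put

$$
q_t=\mathbb E\tanh^2\xi^t,\qquad \beta_t=\lambda_{\rm b}(w^t)^2,\qquad K=(a^{-1}\operatorname{artanh}a)^2 .
$$

Throughout, $C$ denotes a constant that may change from line to line.

**Lemma 1.** *The sequence $w^t$ does not depend on $\theta$. Each $w^t_\alpha$ keeps its sign and decreases in modulus to a limit $w_\alpha^\infty$, and equal moduli stay equal. Moreover:*

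*(i) $\beta_\infty\le1$. The inequality is strict if all $|w_\alpha^0|$ are equal and $c>2$, or if all $c_\alpha>2$, or if $\beta_0\le1$.*

*(ii) If $\beta_\infty<1$, then $\|\xi^t\|_2+|w^t-w^\infty|\le C\zeta^t$ for some $\zeta\in(0,1)$.*

*(iii) If $\beta_0>1/3$, then $\beta_\infty\ge1/(4+2K)$.*

*Proof.* Every $\xi^t$ is symmetric, so the signs $\tau$ have no effect. Averaging $g(w,\pm y)$ gives $w(1-y^2)/(1-w^2y^2)$. Hence, for $w^t_\alpha\neq0$,

$$
0<1-q_{t+1}^2\le \frac{w_\alpha^{t+1}}{w_\alpha^t}\le1-\big(1-(w_\alpha^t)^2\big)q_{t+1}^2 ,\tag{7}
$$

and the ratio depends on $\alpha$ only through $|w^t_\alpha|$. This proves the first assertions. By induction $q_t>0$, so $\beta_t$ is strictly decreasing.

If $X=\tanh^2x$ and $Y=\tanh^2y$, the average of $\operatorname{sech}^2(x\pm y)$ is $(1-X)(1-Y)(1+XY)/(1-XY)^2$. Since $(1-X)(1-Y)\le(1-XY)^2$, this exceeds $(1-X)(1-Y)$ by an amount in $[0,3XY]$. The average of $\tanh^2(x\pm y)$ therefore lies between $X+Y-4XY$ and $X+Y$. Adding the summands in Eq. (6) one at a time and averaging over the Poisson numbers gives

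$$
\beta_tq_t-2(\beta_tq_t)^2\le q_{t+1}\le\beta_tq_t .\tag{8}
$$

For (i), suppose that $\beta_\infty\ge1$. Then Eq. (7) forces $q_t\to0$. By Eq. (8), $q_{t+1}/q_t\to\beta_\infty$, so $\beta_\infty=1$. Eventually $q_{t+1}\ge q_t(1-3q_t)$, which together with $q_t\to0$ gives $\sum_tq_t=\infty$. Equation (7) also gives

$$
\beta_{t+1}\le\beta_t-(b+o(1))q_t^2,\qquad b=2-2\sum_\alpha c_\alpha(w_\alpha^\infty)^4 .
$$

Thus $z_t=(\beta_t-1)/q_t\ge0$ satisfies

$$
z_{t+1}\le\frac{z_t-(b+o(1))q_t}{1+q_t(z_t-2\beta_t^2)}
=z_t-q_t\,\frac{z_t^2-2\beta_t^2z_t+b+o(1)}{1+o(1)} .
$$

In either of the first two cases of (i), $\beta_\infty=1$ implies $|w^\infty|^2<1/2$, and hence $b>1$. The last numerator is at least $b-1-o(1)$, so $z_t\to-\infty$, a contradiction. The third case follows from strict monotonicity.

Part (ii) follows from Eqs. (7) and (8) and the bound $\mathbb E(\xi^{t+1})^2\le K\beta_tq_t$.

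For (iii), a symmetric compound Poisson variable $\xi$ of variance $v$ has $\mathbb E\cos(s\xi)\ge e^{-s^2v/2}$. With $Z$ standard normal,

$$
\mathbb E\operatorname{sech}^2\xi\ge\mathbb Ee^{-\xi^2}=\mathbb E\cos(\sqrt2Z\xi)\ge(1+2v)^{-1/2}.
$$

Hence $\beta_{t+1}\ge\beta_t(1-q_{t+1})^2\ge\beta_t/(1+2K\beta_t)$. If $\beta_\infty<1/3$, let $\beta=\beta_t$ be the first value at most $1/3$, so that $1/\beta\le3+2K$. Since $q_{t+j}\le\beta^j$, Eq. (7) gives

$$
\beta_\infty\ge\beta\prod_{j\ge1}(1-\beta^{2j})^2\ge\beta(1-9\beta^2/4).
$$

Therefore $1/\beta_\infty\le1/\beta+1$. ∎

Part (i) is the overshoot: the estimate crosses the ellipse $\lambda_{\rm b}=1$ and stops strictly inside it. The outcome of the algorithm is decided by

$$
\mu=\lambda_{\rm iso}(w^\infty),\qquad \rho_0=\max\{\sqrt{\beta_\infty},\,|w^\infty|\}.
$$

**Theorem.** *Assume $\beta_\infty<1$, as in any of the cases of Lemma 1(i). There is a Lebesgue-null set $\mathcal N$ of planted parameters for which the statements below hold. It is empty if all $|w_\alpha^0|$ are equal. It contains no $\theta$ for which the products $\theta_\alpha w^0_\alpha$ are all nonnegative or all nonpositive.*

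*(a) If $|\mu|<1$, then whp $h^t\to0$ as $t\to\infty$, and $\sup_{t\ge0}\big(|O_t|+|\hat w^t-w^t|\big)=o(1)$.*

*(b) If $|\mu|>1$ and $\theta\notin\mathcal N$, there are $\kappa,\delta_1>0$ with the following property. Fix $\delta\in(0,\delta_1]$ and stop at the first time $t_\delta\ge\sqrt{\log N}$ at which $\hat q_t\ge\delta^2$. Then whp $t_\delta=O(\log N)$ and $|O_{t_\delta}|\ge\kappa\delta$.*

*(c) If $\rho_0<|\mu|<1$ and $\theta\notin\mathcal N$, there are $\kappa,C>0$ such that, at any deterministic time $t=t_N\ge C\log N$, whp $|O_t|\ge\kappa\sqrt{\hat q_t}>0$.*

Thus the threshold is $|\mu|=1$, and below it the transient regime never ends. The proof first compares the algorithm with Eq. (6) over short times. It then controls the algorithm near the factorized state over arbitrarily long times.

We use the scales

$$
\ell=\log\log N,\qquad k=\lceil\ell^2\rceil,\qquad \eta=e^{-\ell^4},
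$$

and write $\Lambda$ for any quantity of the form $e^{C\ell^3}$. For $x\in\mathbb R^{\mathcal I}$, let $\|x\|^2=N^{-1}\sum_ex_e^2$. Matrix norms are operator norms. Put $\chi_e=\sigma_{i(e)}$ and $\varphi(x)=N^{-1}\sum_i\sigma_ix_i$, where the sum is over vertices.

Outside an event of probability $N^{-\omega(1)}$, all degrees are at most $\log N$, $|\sum_i\sigma_i|\le N^{2/3}$, and $||E_\alpha|-c_\alpha N/2|\le N^{2/3}$. On this event, and while $|\hat w|$ is bounded away from $1$, differentiating Eqs. (2) and (3) gives two *crude bounds*. One iteration is $(\log N)^C$-Lipschitz in the norm $\|h\|+|\hat w|$, and its first two derivatives are at most $(\log N)^C$ in the maximum norm. Since $|g(w,y)-w|\le2|y|$, we also have

$$
|\hat w^{t+1}-\hat w^t|\le C\|h^{t+1}\|^2 .\tag{9}
$$

**Lemma 2.** *Start Eq. (6) from any law of $\xi^0$ and any $w^0$. Start the algorithm from $\hat w^0=w^0$ and $h^0_e=\chi_e\xi_e$, where the $\xi_e$ are independent copies of $\xi^0$. Suppose that $t_*\le\sqrt{\log N}$ and that $|w^t|\le a'<1$ for $t\le t_*$. For $N$ large in terms of $a'$ and the model, the following holds with probability at least $1-N^{-1/3}$. For all $1\le t\le t_*$, the quantities $\hat w^t,\ O_t,\ \hat q_t,\ \|h^t\|^2$ are within $N^{-1/5}$ of $w^t,\ \mathbb E\tanh\xi^t,\ q_t,\ (1+c)\mathbb E(\xi^t)^2$, respectively.*

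*Proof.* Let $\tilde h^t$ solve Eq. (2) with $w^t$ in place of $\hat w^t$ and without the last term, and put $\tilde m=\tanh\tilde h$. The quantities

$$
\tilde m_i^t,\quad\sigma_i\tilde m_i^t,\quad(\tilde m_i^t)^2,\quad\sum_{e:\,i(e)=i}(\tilde h_e^t)^2,\quad\sum_{j:(i,j)\in E_\alpha}g(w_\alpha^{t-1},\tilde m^t_{i\to j}\tilde m^t_{j\to i})
$$

depend only on the ball of radius $t+1$ around $i$. Set them to zero if this ball contains a degree above $\log N$. They are then bounded by $(\log N)^C$.

Explore the balls around two given vertices, revealing a module only when its vertex is reached and stopping at any degree above $\log N$. At most $N^{o(1)}$ vertices are reached, and the unreached modules remain independent and uniform up to $N^{-1+o(1)}$. Poisson approximation therefore couples the two explorations to independent Galton–Watson trees, with failure probability $N^{-1+o(1)}$. In these trees a vertex has ${\rm Poi}(c_\alpha)$ children of type $\alpha$, with relative modules distributed as $\tau_\alpha$.

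On the tree, $\chi_e\tilde h^t_e$ has the law of $\xi^t$ and is independent of $\chi_e$. The two messages on an edge are independent given its end modules. Up to the negligible truncation, the five means are therefore $0$, $\mathbb E\tanh\xi^t$, $q_t$, $(1+c)\mathbb E(\xi^t)^2$ and $c_\alpha w^t_\alpha$. The averages over $i$ have bias and variance at most $N^{-1+o(1)}$. By Chebyshev's inequality, they are all within $N^{-1/4}$ of these values, except with probability $N^{-1/2+o(1)}$. For the first average this includes $t=0$.

Thus $(\tilde h^t,w^t)$ satisfies Eqs. (2) and (3) with an error of $CN^{-1/4}$ per step in the maximum norm. By the crude bounds, its distance from $(h^t,\hat w^t)$ is at most $(\log N)^{Ct}N^{-1/4}=N^{-1/4+o(1)}$. ∎

Our random start is of this form because $\xi^0$ is symmetric. From now on we assume $\beta_\infty<1$. The next lemma shows that a small bias toward the planted modules survives the nonlinear transient. Its proof also defines $\mathcal N$.

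**Lemma 3.** *Let $|\mu|>\rho_0$ and $\theta\notin\mathcal N$, and let $T\to\infty$ with $T=O(\ell^8)$. Whp, for all $s,s'\in[0,N^{-1/10}]$, the fields at time $T$ of the runs started from $h^0+s\chi$ and $h^0+s'\chi$ are at distance at least $C^{-1}|\mu|^T|s-s'|$.*

*Proof.* Start Eq. (6) from $\xi^0+s$, and denote $s$-derivatives by dots. Induction gives

$$
\|\dot\xi^t\|_2+\|\ddot\xi^t\|_1+|\dot w^t|+|\ddot w^t|\le C^t\qquad(1\le t\le T,\ |s|\le N^{-1/10}).
$$

In particular, $|w^t|\le a+o(1)$. Let $R_t$ be the derivative of $\mathbb E\tanh\xi^t$ at $s=0$. By the crude bounds, $|\ddot O_T|\le N^{o(1)}$. Applying Lemma 2 at $s=0$ and $s=N^{-1/10}$ and comparing difference quotients, we obtain

$$
|\dot O_T-R_T|\le N^{-1/10+o(1)}
$$

on the whole interval. Now $O_T$ is a $1$-Lipschitz function of $h^T$, and $|\mu|^T\ge N^{-o(1)}$. It therefore suffices to show that $\liminf_t|R_t|/|\mu|^t>0$. We define $\mathcal N$ as the set of $\theta$ with $|\mu|>\rho_0$ for which this fails, and verify the properties claimed in the theorem.

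By symmetry $w^t$ is even in $s$, so $\dot w^t=0$ at $s=0$. Write $F'_w=w\,d_w$, where

$$
d_w(x)=\frac{1-\tanh^2x}{1-w^2\tanh^2x}\in[\operatorname{sech}^2x,\,1].
$$

The chain rule and the Mecke formula for Poisson sums give

$$
R_t=\sum_{\alpha_0,\dots,\alpha_{t-1}}\omega(\boldsymbol\alpha)\prod_{j<t}c_{\alpha_j}\theta_{\alpha_j}w^j_{\alpha_j},\qquad
\omega(\boldsymbol\alpha)=\mathbb E\Big[\operatorname{sech}^2X_t\prod_{j<t}d_{w^j_{\alpha_j}}(X_j)\Big].\tag{10}
$$

Here $X_0=\xi^0$ and $X_{j+1}=F_{|w^j_{\alpha_j}|}(X_j)+\xi^{j+1}$, with independent $\xi^0,\xi^1,\dots$. The signs along the path factor out because the $\xi^j$ are symmetric and $d_w$ is even.

Since $\mathbb EX_{j+1}^2\le a^2\mathbb EX_j^2+C\zeta^{2j}$, Jensen's inequality gives $\omega(\boldsymbol\alpha)\ge\exp(-\sum_j\mathbb EX_j^2)\ge\omega_0>0$, uniformly in $t$ and $\boldsymbol\alpha$. If the moduli $|w^0_\alpha|$ are equal, $\omega$ does not depend on $\boldsymbol\alpha$. If the $\theta_\alpha w_\alpha^0$ have a common sign, so do the terms of Eq. (10). In both cases,

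$$
|R_t|\ge\omega_0\prod_{j<t}|\lambda_{\rm iso}(w^j)|\ge\omega_0|\mu|^t .
$$

It remains to show that $\mathcal N$ is null. At $s=0$, put $a_t=\mathbb E\dot\xi^t$ and $b_t=\|\dot\xi^t\|_2$. Lemma 1(ii) and $1-d_w(x)\le|x|$ give

$$
a_{t+1}=\mu a_t+O(\zeta^tb_t),\qquad b_{t+1}\le|a_{t+1}|+\sqrt{\beta_t}\,b_t,\qquad R_t=a_t+O(\zeta^tb_t).
$$

Choose $\vartheta\in(\rho_0/|\mu|,1)$. For large $t$, the quantity $|\mu|^{-t}\max\{|a_t|,(1-\vartheta)b_t\}$ grows by a factor of at most $1+C\zeta^t$ per step, so it is bounded. Hence $|R_{t+1}-\mu R_t|\le C(\zeta|\mu|)^t$, locally uniformly in $\theta$.

By Eq. (10), $R_{t+1}-\mu R_t$ is a polynomial of degree at most $t+1$ in $\theta$. Bernstein's inequality for polynomial growth off an interval, applied in each coordinate of a small cube, extends the bound to a complex neighborhood with some $\zeta'<1$ in place of $\zeta$. Thus $\lim_t\mu^{-t}R_t$ is real analytic on each of the convex sets $\{\theta\in(-1,1)^p:\pm\mu>\rho_0\}$. Each of these sets, if nonempty, contains a point at which the $\theta_\alpha w^0_\alpha$ have a common sign, and the limit is nonzero there. Its zero set is therefore null. ∎

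We also need to know how a pure signal evolves once the noise has died out.

**Lemma 4.** *Let $|\mu|>\rho_0$. Start Eq. (6) from a constant $\xi^0=s\ne0$ and the vector $w^\infty$. Put $\bar\xi_t=\mathbb E\xi^t$ and $S_t=\sum_{j\le t}\bar\xi_j^2$. There is $\delta_0>0$ such that, whenever $S_{t-1}\le\delta_0$,*

$$
\bar\xi_t=\big(\mu+O(S_{t-1})\big)\bar\xi_{t-1},\qquad\|\xi^t\|_4\le C|\bar\xi_t|,\qquad|w^t-w^\infty|\le CS_t .\tag{11}
$$

*The constants do not depend on $s$.*

*Proof.* Choose $\rho_0<\rho<\rho_1<\min\{1,|\mu|\}$. The last two bounds hold at $t=0$. Suppose that they hold up to time $t$ and that $S_t\le\delta_0$. For small $\delta_0$, both $\lambda_{\rm b}(w^t)$ and $|w^t|$ are at most $\rho$. The inequality $|F_w(x)-wx|\le|x|^3$ gives the first relation at $t+1$, and hence $|\bar\xi_{t+1}|\ge\rho_1|\bar\xi_t|$.

The second and fourth cumulants of $\xi^{t+1}$ are at most $\rho^2\|\xi^t\|_2^2$ and $\rho^4\|\xi^t\|_4^4$. Therefore

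$$
\|\xi^{t+1}\|_2\le|\bar\xi_{t+1}|+\rho\|\xi^t\|_2,\qquad
\|\xi^{t+1}\|_4\le|\bar\xi_{t+1}|+\rho\|\xi^t\|_4+2\|\xi^t\|_2 .
$$

After division by $|\bar\xi_{t+1}|$, these are recursions with contraction factor $\rho/\rho_1$. They give the second bound with $C$ depending only on $\rho$ and $\rho_1$. The third follows from $|w^{j+1}-w^j|\le2\|\xi^{j+1}\|_2^2$. ∎

The tree approximation stops long before the signal emerges. For later times we use the weighted non-backtracking matrix [15,1], $B_{ef}=w_f^\infty\mathbf 1[f\prec e]$. Define

$$
(Qx)_e=\frac{\gamma(w^\infty)}N\sum_ix_i,\qquad J=B-Q,\qquad Mx=Jx-\mu\,\varphi(x)\chi .
$$

Thus $J$ is the linearization of Eq. (2) at $(0,w^\infty)$. A superscript $+$ denotes the same construction with the weights $|w_\alpha^\infty|$, which have the same $\rho_0$. For a fixed $\rho\in(\rho_0,1)$, we write $\varepsilon$ for any quantity of the form $(\log N)^C\rho^k$. It is smaller than every negative power of $\log N$, and $\Lambda\sqrt\eta\le\varepsilon$.

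Call a matrix *flat* if its entries are at most $\Lambda/N$ in modulus. A product of $O(k)$ matrices with absolute row and column sums $O(\log N)$ has norm at most $\Lambda$, and it is flat if one factor has entries $O(1/N)$. By the Frobenius bound, a flat matrix restricted to $n$ rows or to $n$ columns has norm at most $\Lambda\sqrt{n/N}$.

The following lemma adapts the trace method of Refs. [16,17,6]. We include the proof because we need short powers and the last term of Eq. (2).

**Lemma 5.** *Whp, for $1\le t\le2k$,*

$$
\|M^t\|+\|(M^+)^t\|\le(\log N)^C\rho^t,\qquad|\varphi(M^t\chi)|\le N^{-1/3}.\tag{12}
$$

*If $|\mu|\le\rho$, it follows that $\|J^k\|\le\varepsilon$. If $|\mu|>\rho$, it follows that $\|J^k-\mu^kP\|\le\varepsilon$ for a rank-one projection $Px=v(x)u$. Here $\|u\|,\|v\|\le(\log N)^C$, and both $v(\chi)$ and $\varphi(u)$ equal $1+o(1)$.*

*Proof.* Let $W$ be the adjacency matrix weighted by $w^\infty$, and let $\bar W_{ij}=(\gamma(w^\infty)+\mu\sigma_i\sigma_j)/N$. Off the diagonal, $\bar W=\mathbb E[W\mid\sigma]$. Write $M=UG-\Sigma$, where

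$$
(Gx)_i=(Mx)_i,\qquad(Uy)_e=y_{i(e)},\qquad(\Sigma x)_{i\to j}=W_{ij}x_{j\to i},\qquad(\Sigma x)_i=0 .
$$

Then $\|\Sigma\|\le\rho$ and $\|U\|,\|G\|\le C\log N$. With the $N\times N$ matrices $X_0=I$ and $X_t=GM^{t-1}U$,

$$
M^t=(-\Sigma)^t+\sum_{t_1+t_2+t_3=t-1}(-\Sigma)^{t_1}UX_{t_2}G(-\Sigma)^{t_3},\qquad\varphi(M^t\chi)=\frac{\sigma^\top X_t\sigma}N .
$$

It therefore suffices to study $X_t$. Its $(i,j)$ entry is a sum over walks of length $t$ from $i$ to $j$. Each step is either an edge, with weight $W$, or a jump, with weight $-\bar W$, and two consecutive edge steps may not backtrack.

Split $X_t=Y_t+Z_t+Z_t'$. The matrix $Y_t$ collects the self-avoiding walks. The matrices $Z_t$ and $Z'_t$ collect the remaining walks without and with a jump, respectively. Then $Y_t$ is symmetric, and it is the sum of $\prod(W-\bar W)$ over self-avoiding paths in the complete graph.

Condition on $\sigma$. For large $N$, the variances $V_{ij}$ of the $W_{ij}$ satisfy $V_{ij}\le2\rho^2/N$ and $\sum_jV_{ij}\le\rho^2$, and $|W_{ij}-\bar W_{ij}|\le\rho$. Take $m=\lfloor\log N/(20\ell)\rfloor$ and $n=2mt$. Then $\mathbb E\operatorname{tr}Y_t^{2m}$ is a sum over closed walks made of $2m$ self-avoiding pieces, in which every edge occurs at least twice.

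Group these walks by their shape, obtained by numbering the vertices in order of first visit. The edges by which vertices are first reached form a tree. If there are $j$ further edges, summing over the vertex labels along the tree bounds the contribution of the shape by $N(2/N)^j\rho^n$.

A self-avoiding piece uses each further edge at most once, so it contains at most $j+1$ stretches of tree edges. A stretch first follows known tree edges and then visits only new vertices. The stretch and the step after it are determined by three data: the end of its known part, its number of new vertices, and the target of the next step or a mark ending the piece. There are thus at most $(n+1)^{6m(j+1)}\le N^{0.6(j+1)}$ shapes, and

$$
\mathbb E\operatorname{tr}Y_t^{2m}\le2N^{1.6}\rho^n .
$$

Markov's inequality gives $\|Y_t\|\le(\log N)^{30}\rho^t$ whp for all $t\le 2k$, and likewise for $Y_t^+$. Distinct unoriented paths are uncorrelated, so $\mathbb E(\sigma^\top Y_t\sigma)^2\le2N$.

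We turn to $Z_t$ and $Z_t'$. Call a cycle short if its length is at most $2k$. First-moment counts show that whp only $N^{o(1)}$ vertices lie on short cycles, and that no connected subgraph with at most $4k$ edges contains two cycles.

A walk with $j$ jumps has weight at most $(C/N)^j$ and consists of $j+1$ runs of edge steps. If it repeats a vertex, some run starts within distance $2k$ of a short cycle or of an earlier run. That run has only $N^{o(1)}$ possible starting points. Hence the absolute entries of $Z_t$ and $Z'_t$ sum to at most $N^{o(1)}$. Together with Chebyshev's inequality for $\sigma^\top Y_t\sigma$, this proves the second bound in Eq. (12). Since $Z_t'$ is flat, its Frobenius norm is at most $N^{-1/2+o(1)}$.

A walk counted in $Z_t$ goes to a short cycle, winds along it in one direction, and leaves it for good. Let $\Gamma_t$ be the sum of $\prod|W|$ over self-avoiding paths in the graph. Let $\Theta_t$ be the same sum over non-backtracking walks along short cycles, and let $\Pi$ be the projection on their vertices. Entrywise,

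$$
|Z_t|\le\sum_{t_1+t_2+t_3=t}\Gamma_{t_1}\Pi\,\Theta_{t_2}\Pi\,\Gamma_{t_3}.
$$

Short cycles are disjoint, so $\|\Theta_t\|\le2\rho^t$. Since $\Gamma_t-Y_t^+$ is flat, $\|\Gamma_t\Pi\|\le\|Y_t^+\|+N^{-1/2+o(1)}$. This proves Eq. (12) for $M$, and the same argument applies to $M^+$.

Finally, expand $J^k=(M+\mu\chi\varphi)^k$. The terms containing a factor $\varphi(M^t\chi)$ with $t\ge1$ have total norm at most $\Lambda N^{-1/3}$. The others sum to

$$
M^k+\sum_{t_1+t_2<k}\mu^{k-t_1-t_2}M^{t_1}\chi\,\varphi M^{t_2}.
$$

If $|\mu|\le\rho$, this has norm at most $\varepsilon$. Otherwise take $u=\sum_{t<k}\mu^{-t}M^t\chi$ and $v=\sum_{t<k}\mu^{-t}\varphi M^t$. The terms of $\mu^kuv$ with $t_1+t_2\ge k$ have total norm at most $\varepsilon$. By Eq. (12), $v(u)$, $v(\chi)$ and $\varphi(u)$ all equal $1+O(\Lambda N^{-1/3})$. Rescale $v$ so that $v(u)=1$. ∎

Linear stability is not yet enough, because a state with small $\|h\|$ may have large fields on a few edges. The next lemma shows that these edges do no harm. Its use of a spectral bound on small sets is in the spirit of Ref. [18]. Let $\Phi$ denote $k$ iterations of the algorithm, and let

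$$
\mathcal U=\{(h,w):\|h\|\le\eta,\ |w-w^\infty|\le\eta\}.
$$

**Lemma 6.** *Whp the following holds for all pairs of states in $\mathcal U$. Let $(\delta h,\delta w)$ be their difference, $(\delta h',\delta w')$ the difference of their images under $\Phi$, and $H$ the larger norm of their fields. Then*

$$
\|\delta h'-J^k\delta h\|\le\varepsilon\|\delta h\|+\Lambda H|\delta w|,\qquad|\delta w'-\delta w|\le\varepsilon(\|\delta h\|+|\delta w|).\tag{13}
$$

*Proof.* Since $\mathcal U$ is convex, it suffices to bound the Jacobian of $\Phi$ at $(h,w)\in\mathcal U$. By the crude bounds, the intermediate fields have norm at most $\Lambda\|h\|$, and the intermediate estimates are within $\Lambda\eta$ of $w^\infty$. Let $\mathcal S$ be the set of indices at which some intermediate field exceeds $\sqrt\eta$ in modulus. Then $|\mathcal S|\le\Lambda\eta N$.

Differentiate Eqs. (2) and (3). Up to an error of norm $\Lambda\eta$, the Jacobian of the $t$th step is block diagonal, with blocks $BD_t-Q$ and $I$. Here $D_t$ is diagonal, with entries $d_{\hat w_f}(h_f)\in[0,1]$ on the edges in $\mathcal S$ and $1$ elsewhere. Moreover, the derivative of the new field with respect to the estimate has norm at most $\Lambda\|h\|$, at each step and hence also for $\Phi$. It remains to show that

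$$
\Big\|\prod_t(BD_t-Q)-(B-Q)^k\Big\|\le\varepsilon .
$$

Expand both products. In a term containing $Q$, replace the $D_t$ by $I$ one at a time. Each error contains a factor $D_t-I$, supported on $\mathcal S$, with a flat matrix on one side. These errors total at most $\Lambda\sqrt\eta$.

The remaining term, $\prod_tBD_t-B^k$, is dominated entrywise in modulus by $(B^+)^k$. It vanishes outside a set of $\Lambda|\mathcal S|$ columns, since a contributing path must meet $\mathcal S$. Now $(B^+)^k-(M^+)^k$ is flat. Restricted to those columns, $(B^+)^k$ therefore has norm at most $\|(M^+)^k\|+\Lambda\sqrt\eta\le\varepsilon$. ∎

*Proof of the theorem.* Fix an integer $t_0\in[\ell^5,\ell^5+k]$. Let $(h_n,\hat w_n)$ be the state at time $t_0+nk$, and put $n_0=\lceil\ell^6\rceil$. By Lemmas 1 and 2, whp

$$
\|h^t\|+|\hat w^t-w^\infty|\le C\zeta^t\qquad(1\le t\le\sqrt{\log N}).\tag{14}
$$

The right-hand side is below $\eta^3$ for $t\ge t_0$. If $(h_n,\hat w_n)\in\mathcal U$, comparison with the fixed point $(0,\hat w_n)$ in Lemma 6, together with Eq. (9), gives

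$$
\|h_{n+1}-J^kh_n\|\le\varepsilon\|h_n\|,\qquad|\hat w_{n+1}-\hat w_n|\le\Lambda\|h_n\|^2 .\tag{15}
$$

For part (a), choose $\rho\in(\max\{\rho_0,|\mu|\},1)$. By Lemma 5 and induction, $\|h_{n+1}\|\le\rho^{k/2}\|h_n\|$ and $(h_n,\hat w_n)\in\mathcal U$ for all $n$. The crude bounds cover the intermediate times, and Lemma 2 covers the times before $t_0$. This proves (a).

For parts (b) and (c), choose $\rho_0<\rho<\rho_1<\min\{1,|\mu|\}$, and put $r=\rho_1^k$ and $\nu=|\mu|^k$. Then $\varepsilon\ll r\ll\nu$. We use a standard cone argument three times. Suppose that nonnegative numbers satisfy

$$
x_{n+1}\ge\nu x_n-\varepsilon(x_n+y_n),\qquad y_{n+1}\le\bar r\,y_n+\varepsilon(x_n+y_n),\tag{16}
$$

with $\varepsilon\ll\bar r\ll\nu$. If $x_n>y_n$, then $x_{n+1}\ge\nu x_n/2$ and $y_{n+1}=o(x_{n+1})$, so the inequality $x>y$ persists. If $x_n\le y_n$, then $y_{n+1}\le(\bar r+2\varepsilon)y_n$.

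First take $x_n=\|Ph_n\|$ and $y_n=\|(I-P)h_n\|$. By Eq. (15), they satisfy Eq. (16) with $\bar r=r/2$ while the state is in $\mathcal U$. Call $h_n$ *aligned* if $x_n>y_n$. If the earlier states lie in $\mathcal U$ and $h_n$ is not aligned, then no earlier field is aligned, and

$$
\|h_n\|\le r^n\eta^2 .\tag{17}
$$

Let $n_*=\lceil4\log N/\log(\nu/2r)\rceil=O(\log N/k)$. Call a run *trapped* if Eq. (17) holds for all $n\le n_*$. We claim that our run is whp not trapped. We compare nearby starting points, as in the analysis of saddle points in Ref. [19].

Consider the runs started from $h^0+s\chi$ with $s=jN^{-2}$ and $0\le j\le\log N$. By the crude bounds they all satisfy Eq. (14). Suppose that two of them, with shifts $s\ne s'$, are trapped. Both stay in $\mathcal U$ up to $n_*$, by Eq. (15). For their difference, put

$$
x_n=\|P\delta h_n\|,\qquad y_n=\|(I-P)\delta h_n\|+r^n|\delta w_n| .
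$$

Lemma 6, with $H\le r^n\eta^2$, gives Eq. (16) with $\bar r=r$. The crude bounds give $y_0\le e^{C\ell^6}|s-s'|$, while Lemma 3 gives

$$
x_{n_0}+y_{n_0}\ge C^{-1}|\mu|^{t_0}\nu^{n_0}|s-s'| .
$$

If $x_{n_0}\le y_{n_0}$, the left-hand side is at most $2(2r)^{n_0}y_0$. This is impossible because $(\nu/2r)^{n_0}\ge e^{\ell^8/C}$. Hence $x_{n_0}>y_{n_0}$, and

$$
x_{n_*}\ge(\nu/2)^{n_*}N^{-2-o(1)}\ge r^{n_*}N^{2-o(1)},
$$

which contradicts Eq. (17).

Thus whp at most one of these runs is trapped. Given the graph and $\sigma$, each shifted start is within total variation distance $|\mathcal I|s=o(1)$ of the unshifted one, because $h^0_e$ has density $\frac12\operatorname{sech}^2$. Averaging over $j$ shows that the unshifted run is trapped with probability at most $1/\log N+o(1)$, which proves the claim. At the first $n\le n_*$ violating Eq. (17), the field $h_n$ is aligned and has norm at least $N^{-C}$.

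For part (c), the state stays in $\mathcal U$ by part (a), so $\|(I-P)h_n\|=o(\|Ph_n\|)$ for all $n>n_*$. To bound $u$, apply $\Phi$ to $(s\chi,w^\infty)$ with $s=\eta^2$. By Eq. (15), the resulting field is $s\mu^k(v(\chi)u+o(1))$. By Lemmas 2 and 4, its norm is at most $Cs\nu$. Hence $\|u\|\le C$, and $|\varphi(h_n)|\ge\|h_n\|/C>0$ for $n>n_*$.

The exponential decay in part (a) gives $\max_e|h_e^t|\le\sqrt N\|h^t\|=o(1)$ for $t\ge C\log N$. Then $m_i^t=(1+o(1))h_i^t$ uniformly in $i$. Choosing $t_0\equiv t_N\pmod k$ proves (c).

For part (b), we have $\nu\to\infty$. Let $n_1$ be the first $n$ with $\|h_n\|>\eta^2$. For $n\le\min\{n_1,(\log N)^2\}$, Eq. (15) keeps the state in $\mathcal U$. After alignment, $\|Ph_n\|$ grows by a factor of at least $\nu/2$ per block. Hence

$$
n_1=O(\log N/k),\qquad \eta^2<\|h_{n_1}\|\le\Lambda\eta^2 .
$$

By Eq. (14), $t_0+n_1k>\sqrt{\log N}$, and in particular $n_1>2n_0$. To follow the run to macroscopic size, we show that it is close to a run covered by Lemma 4.

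For $n_0\le n\le n_1-n_0$ we have $\|h_n\|\le2^{-n_0}$. This follows from Eq. (17) if $h_n$ is not aligned, and from the growth between $n$ and $n_1$ if it is. Equations (14) and (15) then give $|\hat w_{n_1-n_0}-w^\infty|\le2^{1-n_0}$.

Let $(h_n^s,w_n^s)=\Phi^n(s\chi,w^\infty)$ for $|s|\le2\nu^{-n_0}|v(h_{n_1})|$, and put $\Omega=2(\|u\|+\|\chi\|)$. By Eq. (15) and induction on $n\le n_0$, these states lie in $\mathcal U$ and satisfy

$$
\|h_n^s\|\le\Omega|v(h_n^s)|,\qquad v(h^s_{n+1})=(1+O(\varepsilon))\mu^kv(h_n^s).
$$

Thus $v(h^s_{n_0})=(1+o(1))\mu^{n_0k}s$. By the intermediate value theorem, we can choose $s$ with $v(h_{n_0}^s)=v(h_{n_1})$.

For the difference between $(h_{n_1-n_0+n},\hat w_{n_1-n_0+n})$ and $(h_n^s,w_n^s)$, put

$$
x_n=\|P\delta h_n\|,\qquad y_n=\|(I-P)\delta h_n\|+|\delta w_n| .
$$

Lemma 6 gives Eq. (16) with $\bar r=1$. Since $x_{n_0}=0$, we have $x_n\le y_n$ for all $n\le n_0$. The two final states are therefore at distance at most

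$$
(1+2\varepsilon)^{n_0}y_0\le\Lambda2^{-n_0}.\tag{18}
$$

Round $s$ to a multiple of $N^{-1/4}$. This moves the reference run by at most $N^{-1/4+o(1)}$ and preserves Eq. (18). The rounded $s$ is nonzero because $\|h_{n_1}\|>\eta^2$. In Lemma 4, let $t_1(s)$ be the first time with $S_t>\delta_0$. By a union bound, the conclusion of Lemma 2 holds whp for all nonzero grid points $|s|\le\eta$ simultaneously, up to time $\min\{t_1(s),\sqrt{\log N}\}$.

Take $\delta_0$ small. By Eq. (11), up to time $t_1$ the mean $|\bar\xi_t|$ grows by a factor between $(1+|\mu|)/2$ and $2|\mu|$ per step, and

$$
\tfrac12|\bar\xi_t|\le|\mathbb E\tanh\xi^t|\le\sqrt{q_t}\le\|\xi^t\|_2\le C|\bar\xi_t| .\tag{19}
$$

In particular, $\sqrt{q_{t_1}}\ge2\delta_1$ for a constant $\delta_1>0$. The reference field has norm $o(1)$ up to time $n_0k$, and norm at least $\eta^2/2$ at that time. Hence

$$
n_0k<t_1\le n_0k+C\ell^4 .
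$$

During these last $C\ell^4$ steps, the crude bounds enlarge the error in Eq. (18) to at most $e^{C\ell^5}2^{-n_0}=o(1)$. So $\hat q_t$, which is $o(1)$ between times $t_0$ and $t_0+n_1k$, first reaches $\delta^2$ during these steps. At that time Eq. (19) gives $|O_t|\ge\kappa\delta$. ∎

We can now draw the phase boundary for the initial condition emphasized in Ref. [1]. Let $c>2$ and $w_\alpha^0=a\epsilon_\alpha$ with $\epsilon_\alpha=\pm1$. Then $\beta_\infty<1$ depends only on $c$ and $a$, $w_\alpha^\infty=\epsilon_\alpha\sqrt{\beta_\infty/c}$, and $\mathcal N$ is empty. The threshold $|\mu|=1$ becomes

$$
\Big|\sum_\alpha\epsilon_\alpha\Delta c_\alpha\Big|=2\sqrt{\frac c{\beta_\infty}} .\tag{20}
$$

The right-hand side is strictly larger than $2\sqrt c$. If $ca^2>1/3$, it is at most $2\sqrt{(4+2K)c}$. When the signs are correct, the left-hand side is $\sum_\alpha|\Delta c_\alpha|$. The boundary thus has the shape predicted in Eq. (5), but lies farther out.

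The constant in Eq. (5) also has a rigorous meaning, since it is the condition $|\mu|=\rho_0$. Between Eqs. (5) and (20), the algorithm converges to the factorized state, and its estimate ends near a value that does not depend on $\theta$. By part (c), however, its vanishing magnetizations are correlated with the modules after rescaling. For the example of Ref. [1], $c=8$ and $a=0.8$, we have $4+2K<7.78$. Both boundaries therefore lie inside the parameter range $\sum_\alpha|\Delta c_\alpha|\le16$.

Finally, we return to the effect of discarding edges.

**Corollary.** *Let $p=2$, $|w_1^0|=|w_2^0|=a$ and $c_1a^2>1/3$. Suppose that*

$$
|\Delta c_1|>2\sqrt{(4+2K)c_1},\qquad|\Delta c_1|+|\Delta c_2|\le2\sqrt{c_1+c_2}.
$$

*Then whp the algorithm converges to the factorized state on the full network, with overlap $O_t=o(1)$ at all times. After the edges of type $2$ are discarded, whp it reaches a macroscopic overlap in $O(\log N)$ iterations.*

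*Proof.* The first inequality and $|\Delta c_1|\le2c_1$ force $c_1>2$, so the theorem applies to both networks. On the full network, $|\mu|\le\sqrt{\beta_\infty}<1$. On the reduced network, Lemma 1(iii) gives $|\mu|>1$. ∎

For instance, the hypotheses hold for $a=0.8$, $(c_1,\Delta c_1)=(10,18)$ and $(c_2,\Delta c_2)=(90,2)$.

Algorithmic infeasibility is therefore a theorem for the iteration (2)–(3). Three questions remain open. First, Ref. [1] does not specify an update schedule, and sequential sweeps or several sweeps per M-step change the transient recursion. They may leave the estimate on the ellipse $\lambda_{\rm b}=1$, a case that we do not cover, so our result does not contradict the simulations reported there. Second, above the threshold we prove detection at a stopping time, but not the later convergence of $\hat w^t$ to $\theta$. Third, we do not decide whether the rescaled magnetizations carry information when $|\mu|\le\rho_0$.
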